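\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\truth}[1]{\mathbb{I}\left[#1\right]}
\newcommand{\blocks}{\mathcal{B}}
\newcommand{\alg}{\mathcal{A}}

\title{A Pigeonhole Proof of Privacy for Empirical Cumulative
Distribution Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A distribution function says much about a sensitive dataset, so one would like
to release it with a guarantee that is easy to verify. Barczewski, Mawass and
Ramon showed that an empirical distribution function on at most $2^L$ thresholds
becomes $\epsilon$-differentially private when Laplace noise of scale
$(L+1)/\epsilon$ is placed on the nodes of a binary tree.

We give a simpler proof of this theorem, in which one use of the pigeonhole
principle replaces the induction and its case analysis. The same proof shows
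that scale $L/\epsilon$ suffices for $L\ge1$, and it applies to integer-valued
noise. We also show that for $2^L$ thresholds no smaller Laplace scale suffices.
\end{abstract}

\section{Introduction}

Differential privacy \cite{DMNS} limits what a published statistic can reveal
about any one individual. A particularly useful statistic is the empirical
cumulative distribution function (ECDF), from which quantiles and ROC curves are
computed. The main theorem of Barczewski, Mawass and Ramon
\cite[Theorem~1]{BMR} states that a whole ECDF can be released privately with
the tree noise that Dwork et al.\ \cite{DNPR} introduced for counting in data
streams (see also \cite{CSS}).

The difficulty lies in the constant. Each dyadic block of the $2^L$ thresholds
carries a noise variable. Replacing an instance moves the counts by one on an
interval of thresholds, and this must be compensated by moving the noise
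variables by at most $L+1$ in total. Partitioning the interval can take $2L-2$
blocks, which is almost twice too many. The proof in \cite{BMR} therefore also
subtracts blocks. It treats prefixes and suffixes by a simultaneous induction
from $L-2$ to $L$, with four cases for each. It then cuts a general interval at
a point divisible by a maximal power of two, and joins the representations
obtained in two subtrees.

We show that none of these steps is needed. The ordinary partitions of an
interval and of its complement have at most $2L$ blocks \emph{together}, and
either of them can compensate the change. It is enough to take the cheaper one.

The ingredients are known. Shifting the noise is the argument of
\cite{DMNS,DNPR}, the use of signed shifts is taken from \cite{BMR}, and the
partition is the one familiar from segment trees \cite[Chapter~10]{BCKO}.
Honaker \cite{Honaker} and Andersson et al.\ \cite{APST} use complements and
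subtraction to lower the variance of tree estimates. The closest recent work is
by Pagh and Sejer \cite{PS}, who analyze the same tree with Gaussian noise,
under insertion or removal of an update, through an explicit matrix
factorization. Their factorization can be adapted to give the bound $L+1$, as we
explain in Section~\ref{sec:ecdf}. Our argument constructs no factorization and
gives the bound $L$.

This note contributes the following:
\begin{itemize}
\item A short, self-contained proof of \cite[Theorem~1]{BMR}.
\item From the same proof, a smaller noise scale and a guarantee for
  integer-valued noise.
\item A matching lower bound for this mechanism, on which the first two items do
  not depend.
\end{itemize}

Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:method} states the
results, and Section~\ref{sec:disc} concludes. The proofs are in
Appendix~\ref{sec:proofs}.

\section{Preliminaries}
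\label{sec:prelim}

An \emph{interval} is a possibly empty set
$[a,b]=\{i\in\mathbb{Z}\mid a\le i\le b\}$, and $[b]$ stands for $[1,b]$. We
write $\ind{J}$ for the indicator function of a set $J$, and
$\truth{\cdot}\in\{0,1\}$ for the truth value of a condition. The distribution
$Lap(\lambda)$ has density $e^{-|z|/\lambda}/(2\lambda)$, mean $0$ and variance
$2\lambda^2$. A dataset is a tuple $X=(x_1,\dots,x_n)\in\mathcal{X}^n$.

\begin{definition}[differential privacy]
Datasets $X,X'\in\mathcal{X}^n$ are adjacent if one arises from the other by
replacing a single instance. A randomized algorithm $\alg$ is $\epsilon$-DP if
$P(\alg(X)\in S)\le e^\epsilon P(\alg(X')\in S)$ for all adjacent $X,X'$ and all
measurable $S$.
\end{definition}

\begin{definition}[ECDF]
The ECDF of a feature $\phi:\mathcal{X}\to\mathbb{R}$ on a dataset $X$ is
$F_\phi(X,t)=\frac1n\sum_{k=1}^n\truth{\phi(x_k)\le t}$.
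\end{definition}

\section{Method}
\label{sec:method}

\subsection{Private ECDF}
\label{sec:ecdf}

Fix thresholds $\tau_1<\dots<\tau_N$. As in the proof in \cite{BMR}, the size
$n$ and the thresholds are common to the datasets being compared. We do not
require the data to lie between $\tau_1$ and $\tau_N$.

Let $L=\lceil\log_2N\rceil$. For $l\in[0,L]$, the \emph{blocks} of level $l$ are
the disjoint intervals $[(j-1)2^l+1,j2^l]$ with $j\in[2^{L-l}]$. Let $\blocks$
be the set of blocks of all levels. The mechanism draws independent variables
$\eta_B\sim Lap(\lambda)$, one for each $B\in\blocks$, and outputs
\begin{equation}
\label{eq:mech}
\hat F_\phi(X,\tau_i)=F_\phi(X,\tau_i)+\frac1n\sum_{B\ni i}\eta_B,
\qquad i\in[N].
\end{equation}
The block of level $l$ containing $i$ has $j=\lceil i/2^l\rceil$, so for
$\lambda=(L+1)/\epsilon$ this is exactly the mechanism of \cite[Eq.~(2)]{BMR}.

\newcommand{\thmMain}{Let $K=\max(L,1)$. The joint release of the $N$ values
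\eqref{eq:mech} is $(K/\lambda)$-DP. In particular, for $\lambda=(L+1)/\epsilon$
it is $\epsilon$-DP, and with this scale every $i\in[N]$ satisfies
\[
\mathbb{E}\Big[\big(n\hat F_\phi(X,\tau_i)-nF_\phi(X,\tau_i)\big)^2\Big]
=2(L+1)^3/\epsilon^2 .
\]}

\begin{theorem}
\label{thm:main}
\thmMain
\end{theorem}

The last sentence is \cite[Theorem~1]{BMR}. There the error formula is printed
without the factors $n$, but the quantity computed is the error of the counts,
as above. For the normalized ECDF one divides by $n^2$.

Appendix~\ref{sec:proof.main} contains the proof, and a small example shows the
idea. For $L=3$,
\[
\ind{[2,7]}=\ind{\{2\}}+\ind{[3,4]}+\ind{[5,6]}+\ind{\{7\}}
=\ind{[1,8]}-\ind{\{1\}}-\ind{\{8\}} .
\]
Every interval has two such expressions, with at most $2L+1$ terms between them.
Hence one of the two has at most $L$ terms.

For a suffix one can also average the two expressions. This puts $1/2$ on the
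top block and $\pm1/2$ on the blocks of a partition, which is the form of the
columns of the strategy matrix displayed in \cite[Fig.~2]{PS}. Subtracting two
such columns cancels the top entry and leaves a fractional shift of $1$-norm at
most $L+1$. By counting directly for the interval, we avoid both the reduction
to suffixes and the fractions.

\subsection{The exact noise scale}

For $L\ge1$, Theorem~\ref{thm:main} permits $\lambda=L/\epsilon$, which lowers
the squared error of the counts to $2L^2(L+1)/\epsilon^2$. On a full tree, the
pigeonhole argument loses nothing.

\newcommand{\thmTight}{Let $N=2^L$ with $L\ge1$, and suppose that $\phi$ attains
each of the values $\tau_1,\dots,\tau_N$. Then the release \eqref{eq:mech} is
$\epsilon$-DP if and only if $\lambda\ge L/\epsilon$.}

\begin{theorem}
\label{thm:tight}
\thmTight
\end{theorem}

We prove this in Appendix~\ref{sec:proof.tight}.

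\section{Discussion}
\label{sec:disc}

The privacy theorem of \cite{BMR} follows from counting the blocks inside and
outside an interval at the same time. As the mechanism is unchanged, the
federated protocols and the smoothing step of \cite{BMR} can be used with the
smaller scale. The guarantee for integer noise may be convenient in such
protocols, since secret sharing operates on discrete values.

Theorem~\ref{thm:tight} concerns the mechanism \eqref{eq:mech} only. It does not
rule out better constants with other noise, such as that of the wider trees in
\cite{APST}. We have also not determined the exact scale when $N$ is not a power
of two.

\appendix

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof.main}

\begin{lemma}
\label{lm:count}
For every interval $J\subseteq[2^L]$, the function $\ind{J}$ is a sum of at most
$\max(L,1)$ terms of the form $\pm\ind{B}$ with $B\in\blocks$.
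\end{lemma}

\begin{proof}
For $L=0$ the interval is empty or a block, so let $L\ge1$. Start with the
single piece $[2^L]$, and keep halving any piece that meets both $J$ and its
complement. Such a piece contains $\min J$ or $\max J$. So we halve at most one
block of level $L$, at most two of each level $1,\dots,L-1$, and none of level
$0$. These at most $2L-1$ halvings leave a partition $\mathcal{P}$ of $[2^L]$
into at most $2L$ blocks, each inside $J$ or disjoint from it. Thus
\begin{equation}
\label{eq:two}
\ind{J}=\sum_{B\in\mathcal{P},\;B\subseteq J}\ind{B}
\qquad\text{and}\qquad
\ind{J}=\ind{[2^L]}-\sum_{B\in\mathcal{P},\;B\cap J=\emptyset}\ind{B}.
\end{equation}
The two right-hand sides have $|\mathcal{P}|+1\le2L+1$ terms in total, so one of
them has at most $L$. \qed
\end{proof}

\noindent\textbf{Theorem~\ref{thm:main}.} \thmMain

\begin{proof}
Let $X'$ arise from $X$ by replacing $x$ with $x'$. The indices $i\in[N]$ with
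$\min(\phi(x),\phi(x'))\le\tau_i<\max(\phi(x),\phi(x'))$ form an interval $J$,
and
\[
nF_\phi(X,\tau_i)-nF_\phi(X',\tau_i)
=\truth{\phi(x)\le\tau_i}-\truth{\phi(x')\le\tau_i}=\pm\ind{J}(i),
\]
with the same sign for all $i\in[N]$. By Lemma~\ref{lm:count}, this difference
equals $\sum_{B\ni i}\chi_B$ for some $\chi\in\mathbb{Z}^{\blocks}$ with
$\|\chi\|_1\le K$.

Write $\alg(X,u)$ for the output vector \eqref{eq:mech} when $\eta=u$. We have
just shown that $\alg(X,u)=\alg(X',u+\chi)$ for all $u$. By the triangle
inequality, the density $p(u)\propto e^{-\|u\|_1/\lambda}$ of $\eta$ satisfies
$p(u)\le e^{K/\lambda}p(u+\chi)$. Hence, for every measurable $S$,
\begin{align*}
P(\alg(X,\eta)\in S)
&=\int\truth{\alg(X',u+\chi)\in S}\,p(u)\,du\\
&\le e^{K/\lambda}\int\truth{\alg(X',u+\chi)\in S}\,p(u+\chi)\,du\\
&=e^{K/\lambda}\,P(\alg(X',\eta)\in S).
\end{align*}
For $\lambda=(L+1)/\epsilon$ we have $K/\lambda\le\epsilon$.

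Finally, the error of the $i$-th count is $\sum_{B\ni i}\eta_B$, a sum of $L+1$
independent centered variables of variance $2\lambda^2$. Its mean square is
$2(L+1)\lambda^2$, which is $2(L+1)^3/\epsilon^2$ for $\lambda=(L+1)/\epsilon$.
\qed
\end{proof}

The argument has two by-products. First, $\chi$ is an integer vector. With sums
in place of integrals, we get the same privacy guarantee for integer noise with
$P(\eta_B=z)\propto e^{-|z|/\lambda}$.

Second, if $J$ is a prefix or a suffix of $[2^L]$, only one of its endpoints can
cause a halving, so $|\mathcal{P}|\le L+1$. One of the expressions
\eqref{eq:two} then has at most $\lfloor(L+2)/2\rfloor=\lceil(L+1)/2\rceil$
terms. This recovers \cite[Lemma~1]{BMR}, on which that paper's result for data
streams rests.

\subsection{Proof of Theorem~\ref{thm:tight}}
\label{sec:proof.tight}

For $w\in\mathbb{R}^{[2^L]}$ and $J\subseteq[2^L]$, put $w(J)=\sum_{i\in J}w_i$.

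\begin{lemma}
\label{lm:dual}
For $L\ge1$ there are a vector $w$ and an interval $J\subseteq[2^L-1]$ such that
$w(J)=L$ and $|w(B)|\le1$ for all $B\in\blocks$.
\end{lemma}

\begin{proof}
Let $M=2^{L-1}$ and $R_1=[M]$. For $k=1,\dots,L-1$, split $R_k$ into halves
$C_k$ and $R_{k+1}$, where $C_k$ is the right half for odd $k$ and the left half
for even $k$. Put $C_L=R_L$. The $C_k$ with even $k$ then form a prefix $[1,a]$
of $[M]$ with $0\le a<M$, and those with odd $k$ form $[a+1,M]$.

Choose $c_k\in C_k$ for each $k\in[L]$. Set $w_{c_k}=(-1)^{k+1}$ and
$w_{c_k+M}=(-1)^k$, and let $w$ vanish elsewhere. The interval $J=[a+1,a+M]$
contains the $L$ points of weight $1$ and no point of weight $-1$, so $w(J)=L$.

A block $B\subseteq[M]$ either lies in some $C_k$, and so contains at most one
point of non-zero weight, or equals some $R_k=C_k\cup\dots\cup C_L$, whose
weights alternate in sign with the index. In both cases $|w(B)|\le1$. The
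weights on $[M+1,2M]$ are the negated translates of those on $[M]$. So the bound
holds for the blocks in that half too, and $w([2^L])=0$. \qed
\end{proof}

\noindent\textbf{Theorem~\ref{thm:tight}.} \thmTight

\begin{proof}
Sufficiency is part of Theorem~\ref{thm:main}. For necessity, take $w$ and
$J=[s,t]$ from Lemma~\ref{lm:dual}. Let $X,X'$ be adjacent datasets whose
differing instances satisfy $\phi(x)=\tau_s$ and $\phi(x')=\tau_{t+1}$, so that
$nF_\phi(X,\tau_i)-nF_\phi(X',\tau_i)=\ind{J}(i)$. Consider the statistic
\[
T(X)=n\sum_{i\in[N]}w_i\hat F_\phi(X,\tau_i)
=n\sum_{i\in[N]}w_iF_\phi(X,\tau_i)+\sum_{B\in\blocks}w(B)\,\eta_B .
\]
Since $w(J)=L$, it has the same distribution as $T(X')+L$. Since $|w(B)|\le1$,
the expectation $\mathbb{E}[e^{\theta T(X')}]$ is finite and positive for
$0<\theta<1/\lambda$. The inequality defining $\epsilon$-DP extends by
integration from events to non-negative functions of the output, so
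\[
e^{\theta L}\,\mathbb{E}\big[e^{\theta T(X')}\big]
=\mathbb{E}\big[e^{\theta T(X)}\big]
\le e^{\epsilon}\,\mathbb{E}\big[e^{\theta T(X')}\big].
\]
Thus $\theta L\le\epsilon$, and letting $\theta$ tend to $1/\lambda$ gives
$\lambda\ge L/\epsilon$. \qed
\end{proof}

\end{document}
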